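# The Largest Risk Reduction over Beta-Prior Bayes Procedures for a Binomial Probability with a Known Upper Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a binomial probability satisfies $p\le 1-\varepsilon$ and that $n$ trials are observed. We study the largest amount by which any procedure can reduce, uniformly in $p$, the Kullback–Leibler risk of the Bayes estimator or Bayesian predictive density based on an untruncated $\mathrm{Beta}(a,b)$ prior. The hyperparameters and the number of future trials are fixed. The reduction is zero exactly when $\varepsilon$ does not exceed a zero of a Jacobi polynomial. This zero is asymptotic to $j^2/n^2$, where $j$ is the first positive zero of the Bessel function $J_{b-1}$. For each $\delta\in(0,1)$, large $n$ and $(1+\delta)j^2/n^2\le\varepsilon\le1/2$, we give upper and lower bounds that agree up to a constant and a factor $1\pm\delta$ in an exponent. For $b\le1$, the bounds lead to sharp phase transitions. For estimation with the Jeffreys prior and $\varepsilon=c/(n\log n)$, the reduction is $o(n^{-2})$ if $c<\pi^2/2$ and is asymptotic to $1/(2n^2)$ if $c>\pi^2/2$.

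*Key words and phrases:* admissibility, Bayesian predictive density estimation, binomial distribution, Gauss quadrature, restricted parameter space.

## 1 Introduction

A known bound on a parameter often makes a standard estimator inadmissible. For a normal mean, see Casella and Strawderman (1981) and Hartigan (2004). Levit (1980) and Bickel (1981) showed that the second-order effect of a bound on the minimax risk is given by a Dirichlet eigenvalue, and Johnstone and MacGibbon (1992) obtained a Poisson counterpart. Minimax estimation of a restricted binomial probability was studied by Marchand and MacGibbon (2000) and Braess and Dette (2004).

Under the Kullback–Leibler (KL) divergence, Hamura and Kubokawa (2020) compared truncated and untruncated priors in the Poisson case. Hamura (2021) did so in the binomial case, with the prior $\pi_{a,b}(p)=p^{a-1}(1-p)^{b-1}$ and the restriction $p\le\overline p$. He proved that truncation improves the Bayes estimator when $\overline p$ is small enough for the given sample size $n$. His Theorem 3.2 shows that it fails to do so when $\overline p\ge(n+a)/(n+a+b)$.

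These results concern one competitor. Here we ask how far they could be improved if every competitor were allowed. Let $\varepsilon=1-\overline p$, and let $G$ be the largest reduction in risk that can be guaranteed at every $p\le\overline p$. Let $j$ be the first positive zero of $J_{b-1}$. For fixed $a,b>0$ and a fixed number of future trials, we prove the following as $n\to\infty$.

- No procedure dominates the untruncated one if $\varepsilon=c/n^2$ with $c<j^2$. If $c>j^2$, then $G$ is positive but exponentially small in $n$, and we find the exponent.
- If $n^{-2}\ll\varepsilon\ll(n\log n)^{-1}$, then $G=\exp\{-(1+o(1))j^2/(n\varepsilon)\}$.
- If $\varepsilon=c/(n\log n)$, then $G=n^{-\max\{2,\,1+b+j^2/c\}+o(1)}$.
- If $1/n\le\varepsilon\le1/2$, then $G$ is of order $1/(n^2\int_\varepsilon^1t^{-b}dt)$.

For $b\le1$ we also find the leading constant of $G$ beyond a sharp threshold. For the Jeffreys prior, the threshold is $\varepsilon=\pi^2/(2n\log n)$. Thus a gain of order $n^{-2}$ is available in a range where truncation does not dominate and where the untruncated estimator never leaves the parameter space.

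Several ingredients come from earlier work. Brown (1981) characterized the admissible rules for finite sample spaces, and Skibinsky and Rukhin (1989) connected binomial admissibility with moment problems. Our criterion for $G=0$ combines this connection with classical quadrature. The main contribution is the size of $G$ when it is positive. The use of Dirichlet forms goes back to Brown (1971) and, for counts, to Johnstone (1984). Gauss quadrature and local moment matching were used to approximate normal mixtures by Zhang (2009), Wu and Verdú (2010) and Ma, Wu and Yang (2024). There the constraint is the number of atoms, whereas here it is a gap in the support.

Section 2 reduces the problem to a minimization over priors. Section 3 contains the admissibility threshold and the main bounds, and Section 4 contains the phase transitions. Section 5 treats two-sided restrictions, for admissibility only. Proofs of the lemmas are collected in the Appendix.

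## 2 Preliminaries

Throughout, $a,b>0$ and $l\in\mathbb N$ are fixed and $s=a+b$. The letter $C$ denotes a positive constant that may change from line to line. It may depend on fixed parameters, but not on $n$, $\varepsilon$, the data or the prior under consideration. We write $A\asymp B$ if $C^{-1}B\le A\le CB$.

### 2.1 The largest risk reduction

Let $f(x|n,p)=\binom nxp^x(1-p)^{n-x}$, and let $X\sim\mathrm{Bin}(n,p)$ and $Y\sim\mathrm{Bin}(l,p)$ be independent. A predictive density $\hat f(\cdot;X)$ has risk

$$R_{l,n}(p,\hat f)=E_p\Big[\log\frac{f(Y|l,p)}{\hat f(Y;X)}\Big].$$

For $l=1$, this is the risk of the estimator $\hat f(1;X)$ under the entropy loss

$$L(d,p)=p\log\frac pd+(1-p)\log\frac{1-p}{1-d}.$$

Let $\hat f^{\,0}$ be the Bayesian predictive density based on $\pi_{a,b}$. For $l=1$, it corresponds to the estimator $(X+a)/(n+s)$. For a nondegenerate interval $K\subset[0,1]$, define

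$$G_{l,n}(K)=\sup_{\hat f}\inf_{p\in K}\{R_{l,n}(p,\hat f^{\,0})-R_{l,n}(p,\hat f)\}.$$

A density that vanishes somewhere has infinite risk on $(0,1)$, so we consider only strictly positive densities. Their risks are continuous on $[0,1]$. Hence closing $K$ changes neither $G_{l,n}(K)$ nor admissibility. When $K=(0,1-\varepsilon]$, we write $G_{l,n}(\varepsilon)$. This is nondecreasing in $\varepsilon$.

### 2.2 Marginal distributions

It is convenient to work with $q=1-p$ and the number of failures $W_n\sim\mathrm{Bin}(n,q)$. From now on, a prior is a probability distribution of $q$. The benchmark prior is $\mu=\mathrm{Beta}(b,a)$, and the upper bound on $p$ becomes $q\in[\varepsilon,1]$.

For a prior $\Pi$ and $0\le w\le n$, put

$$M_n^\Pi(w)=\int f(w|n,q)\,\Pi(dq),\qquad M_n=M_n^\mu,\qquad r_n=M_n^\Pi/M_n.$$

Let $\hat q_n^\Pi(w)$ and $\hat q_n(w)=(w+b)/(n+s)$ be the posterior means under $\Pi$ and $\mu$. Then

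$$r_{n+1}(w+1)=r_n(w)\frac{\hat q_n^\Pi(w)}{\hat q_n(w)},\qquad r_{n+1}(w)=r_n(w)\frac{1-\hat q_n^\Pi(w)}{1-\hat q_n(w)}.\tag{2.1}$$

Expressions with a factor $r_n(w)=0$, and ratios $0/0$, are read as zero. Define

$$d_n(w)=M_n^\Pi(w)L(\hat q_n(w),\hat q_n^\Pi(w)),\qquad D_n(\Pi)=\sum_{w=0}^nd_n(w).$$

Finally, put $u=r_{n+1}^{1/2}$ and

$$c_n(w)=M_n(w)\hat q_n(w)\{1-\hat q_n(w)\},\qquad \mathcal E=\sum_{w=0}^nc_n(w)\{u(w+1)-u(w)\}^2.$$

Note that $\sum_wM_{n+1}(w)u(w)^2=1$.

**Lemma 2.1.** *The following hold for all $n\ge1$ and all priors $\Pi$.*

*(i) Uniformly in $0\le w\le n$,*

$$M_n(w)\asymp n^{1-s}(w+1)^{b-1}(n-w+1)^{a-1},\qquad c_n(w)\asymp n^{-1-s}(w+1)^b(n-w+1)^a.$$

*In particular, both $n^bM_n(w)$ and $n^{1+b}c_n(w)$ are at most $C(w+1)^b$, and*

$$n^bM_n(w)\ge C^{-1}(w+1)^{-a-1},\qquad n^{1+b}c_n(w)\ge C^{-1}(w+1)^{-a}.$$

*(ii) We have*

$$c_n(w)\{u(w+1)-u(w)\}^2\le d_n(w)\le c_n(w)\frac{\{r_{n+1}(w+1)-r_{n+1}(w)\}^2}{r_n(w)},$$

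*so that $\mathcal E\le D_n(\Pi)$. Also,*

$$d_n(w)\ge c_n(w)\frac{\{u(w+1)^2-u(w)^2\}^2}{2\max\{u(w),u(w+1)\}^2}.\tag{2.2}$$

*(iii) For $0\le v<w\le n+1$, we have $\{u(w)-u(v)\}^2\le\mathcal E\sum_{i=v}^{w-1}1/c_n(i)$. For $0\le v\le n$,*

$$\sum_{w>v}M_{n+1}(w)\{u(w)-u(v)\}^2\le C\mathcal En^{1+b}\sum_{i=v}^n(i+1)^{-b}.$$

### 2.3 A minimax formula

The sum in the next lemma is an integrated form of the connection formula in Theorem 2.1 of Hamura (2021).

**Lemma 2.2.** *Let $\mathcal P$ be the set of priors under which $1-q$ lies in the closure of $K$.*

*(i) We have*

$$G_{l,n}(K)=\min_{\Pi\in\mathcal P}\sum_{i=0}^{l-1}D_{n+i}(\Pi)\ge\sum_{i=0}^{l-1}G_{1,n+i}(K).$$

*The supremum defining $G_{l,n}(K)$ is attained by a Bayes solution for a prior in $\mathcal P$.*

*(ii) The following are equivalent: $\hat f^{\,0}$ is admissible on $K$; $G_{l,n}(K)=0$; some $\Pi\in\mathcal P$ has the same moments as $\mu$ up to order $n+l$.*

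### 2.4 Facts about polynomials

We use four classical results.

**(P1)** Let $\omega$ be a finite measure with a positive density on a bounded interval. Its $m$-point Gauss rule is a positive measure on the zeros of the $m$th orthogonal polynomial of $\omega$. It agrees with $\omega$ on polynomials of degree at most $2m-1$. Its smallest node equals

$$\min_{\deg P<m}\frac{\int qP^2d\omega}{\int P^2d\omega}.$$

The Gauss–Radau rule for $\mu$ with fixed node $1$ is positive and exact up to degree $2m$. Its other $m$ nodes are the Gauss nodes of $(1-q)\mu(dq)$. See Szegő (1975, Sections 3.4 and 7.72) and Gautschi (2004, Section 1.4).

**(P2)** Let $\xi_m(b,a)$ be the smallest node of the $m$-point Gauss rule of $\mathrm{Beta}(b,a)$. Then $4m^2\xi_m(b,a)\to j^2$ for every $a>0$, where $j$ is the first positive zero of $J_{b-1}$ (Szegő, 1975, Theorem 8.1.2).

**(P3)** If $\deg P<m$ and $q\in[0,1]$, then

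$$P(q)^2\le Cm\big(\sqrt q+1/m\big)^{1-2b}\big(\sqrt{1-q}+1/m\big)^{1-2a}\int P^2d\mu.$$

This is the Christoffel function estimate for Jacobi weights (Nevai, 1979, Section 6.3).

**(P4)** Let $\lambda,t>0$, and consider the region $|z|+|\lambda-z|\le\lambda\cosh t$ of the complex plane. An entire function bounded by $B$ there can be approximated on $[0,\lambda]$, by a polynomial of degree less than $k$, with error at most $2Be^{-kt}/(1-e^{-t})$. A polynomial of degree at most $k$ that is bounded by $B$ on $[0,\lambda]$ is bounded by $Be^{kt}$ in the region. Both statements are due to Bernstein; see Trefethen (2013).

## 3 The Upper-Bound-Restriction Case

In this section, $p\in(0,\overline p]$ and $\varepsilon=1-\overline p\in(0,1)$.

### 3.1 When no improvement is possible

Put $\varepsilon_N^*=\xi_m(b,a)$ if $N=2m-1$, and $\varepsilon_N^*=\xi_m(b,a+1)$ if $N=2m$. By (P2), $\varepsilon^*_N\sim j^2/N^2$.

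**Theorem 3.1.** *For all $n,l\ge1$, the density $\hat f^{\,0}$ is admissible on $(0,\overline p]$ if and only if $\varepsilon\le\varepsilon^*_{n+l}$. Otherwise, a Bayes solution for a prior on $q\in[\varepsilon,1]$ has smaller risk at every $p\le\overline p$.*

**Proof.** Let $N=n+l$. If $\varepsilon\le\varepsilon_N^*$, the Gauss rule (for odd $N$) or the Gauss–Radau rule (for even $N$) is a prior on $[\varepsilon,1]$ with the same first $N$ moments as $\mu$.

Conversely, let $\Pi$ be such a prior. Put $\chi(q)=1$ if $N=2m-1$ and $\chi(q)=1-q$ if $N=2m$. For $\deg P<m$,

$$\int(q-\varepsilon)\chi P^2d\mu=\int(q-\varepsilon)\chi P^2d\Pi\ge0.$$

Hence $\varepsilon\le\varepsilon_N^*$ by (P1). Lemma 2.2 now gives both assertions. $\Box$

For $a=b=1/2$ and $q=\sin^2(\theta/2)$, the relevant polynomials are $\cos m\theta$ and $\cos\{(m+1/2)\theta\}/\cos(\theta/2)$. Therefore the Jeffreys procedure is admissible if and only if

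$$\overline p\ge\cos^2\frac{\pi}{2(n+l+1)}.$$

For estimation with $n=1,5,9$, this bound is $0.750$, $0.950$ and $0.980$. The bounds beyond which Hamura (2021) ruled out domination by truncation are $0.750$, $0.917$ and $0.950$.

### 3.2 Bounds on the largest risk reduction

For $0\le x<1$, let

$$\Psi(x)=(1+x)\log(1+x)+(1-x)\log(1-x)=\sum_{k\ge1}\frac{x^{2k}}{k(2k-1)}.$$

Then $x^2\le\Psi(x)\le x^2+x^4$ and

$$\sup_{t\ge0}(xt-\log\cosh t)=\Psi(x)/2,\tag{3.1}$$

with the supremum attained at $t=\operatorname{artanh}x$. For $\varepsilon>j^2/n^2$, define

$$x=\frac{j}{n\sqrt\varepsilon},\qquad h=nx^2=\frac{j^2}{n\varepsilon},\qquad H=n\Psi(x),\qquad\rho(\varepsilon)=\int_\varepsilon^1t^{-b}dt.$$

Thus $h\le H\le2h$. The main result is the following theorem, which is proved after three lemmas.

**Theorem 3.2.** *Fix $a,b>0$, $l\in\mathbb N$ and $\delta\in(0,1)$. There are $C$ and $n_0$ such that, whenever*

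$$n\ge n_0\quad\text{and}\quad(1+\delta)j^2/n^2\le\varepsilon\le1/2,\tag{3.2}$$

*we have*

$$\frac{C^{-1}}{\rho(\varepsilon)+\varepsilon^{1-b}e^{(1+\delta)H}}\le n^2G_{l,n}(\varepsilon)\le\frac{C}{\rho(\varepsilon)+\varepsilon^{1-b}e^{(1-\delta)H}}.$$

The exponent has a simple interpretation. By Theorem 3.1, the first moment of $\mu$ that cannot be matched on $[\varepsilon,1]$ has order $k\approx j/\sqrt\varepsilon$. The $k$th eigenvalue of the beta-binomial chain (Diaconis, Khare and Saloff-Coste, 2008) has exponential order $e^{-n\Psi(k/n)}$. Thus $e^{-H}$ measures how visible this moment is in $n$ trials. The proof does not use this interpretation.

**Corollary 3.1.** *Fix $a,b,c>0$ and $l$, and let $n\to\infty$.*

*(i) Let $\varepsilon=c/n^2$. If $c<j^2$, then $G_{l,n}(\varepsilon)=0$ eventually. If $c>j^2$, then $-n^{-1}\log G_{l,n}(\varepsilon)\to\Psi(j/\sqrt c)$.*

*(ii) If $n^2\varepsilon\to\infty$ and $\varepsilon n\log n\to0$, then $-\log G_{l,n}(\varepsilon)\sim j^2/(n\varepsilon)$.*

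*(iii) If $\varepsilon=c/(n\log n)$, then $G_{l,n}(\varepsilon)=n^{-\max\{2,\,1+b+j^2/c\}+o(1)}$.*

*(iv) Uniformly in $1/n\le\varepsilon\le1/2$, we have $G_{l,n}(\varepsilon)\asymp1/\{n^2\rho(\varepsilon)\}$.*

**Proof.** The first claim follows from Theorem 3.1. For the rest of (i)–(iii), apply Theorem 3.2 with arbitrarily small $\delta$, and note that $H\sim h$ when $x\to0$. In (i) and (ii), powers of $n$ are $e^{o(H)}$. In (iii), $\rho(\varepsilon)=n^{\max\{0,b-1\}+o(1)}$. In (iv), $H$ is bounded, and $\varepsilon^{1-b}\le C\rho(\varepsilon)$ because $\rho(\varepsilon)\ge\int_\varepsilon^{2\varepsilon}t^{-b}dt$. $\Box$

The first two lemmas construct priors against which little can be gained. The third shows that, when $\varepsilon=O(1/n)$, no prior on $[\varepsilon,1]$ can imitate $\mu$ much better.

**Lemma 3.1.** *Let $g\not\equiv0$ be a nondecreasing Lipschitz function on $[0,1]$ that vanishes near $0$, and let $\Pi(dq)\propto g(q)^2\mu(dq)$. Then*

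$$(n+s)^2D_n(\Pi)\le2\,\frac{\int q(1-q)g'(q)^2\kappa_n(q)\,\mu(dq)}{\int g^2d\mu},\qquad\kappa_n(q)=qE_q\Big[\frac1{\hat q_n(W_n)}\Big].$$

*Moreover, $\kappa_n\le\max\{1,1/b\}(n+s)/(n+1)$, and $\kappa_n(q)\to1$ for each $q>0$.*

**Lemma 3.2.** *There is $h_0$, depending only on $a,b,l,\delta$, such that if (3.2) holds and $h\ge h_0$, then some prior $\Pi$ on $[\varepsilon,1]$ satisfies*

$$\sum_{i=0}^{l-1}D_{n+i}(\Pi)\le Cn^{-1-b}e^{-(1-\delta/2)H}.$$

**Lemma 3.3.** *Let $\tau=4(b+1)$. If (3.2) holds with $n_0$ large enough and $n\varepsilon\le\tau$, then every prior on $[\varepsilon,1]$ satisfies*

$$u(0)^2\le C\mathcal En^{1+b}e^{(1+\delta/2)H}.$$

**Proof of Theorem 3.2.** We repeatedly use $\rho(\varepsilon)\ge C^{-1}\max\{1,\varepsilon^{1-b}\}$, which holds for $\varepsilon\le1/2$.

*Upper bound.* Apply Lemma 3.1 with $g(q)=\int_\varepsilon^{\max\{q,\varepsilon\}}t^{-b}dt$. The numerator there is at most $C\rho(\varepsilon)$. Since $g(3/4)\ge1/4$ and $\rho(\varepsilon)\le g(3/4)+C$, the denominator is at least $C^{-1}\rho(\varepsilon)^2$. Lemma 2.2 gives

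$$n^2G_{l,n}(\varepsilon)\le C/\rho(\varepsilon).$$

If $h<h_0$, then $\varepsilon^{1-b}e^H\le C\rho(\varepsilon)$, and this suffices. If $h\ge h_0$, Lemma 3.2 also gives

$$n^2G_{l,n}(\varepsilon)\le C\varepsilon^{b-1}(j^2/h)^{1-b}e^{-(1-\delta/2)H}\le C\varepsilon^{b-1}e^{-(1-\delta)H}.$$

The two estimates together yield the upper bound.

*Lower bound.* Let $\Pi$ be any prior on $[\varepsilon,1]$. We first find $v\le n/2$ such that $v+1\ge n\varepsilon/\tau$ and

$$\max_{w\le v}u(w)^2\le C\mathcal En^2\varepsilon^{1-b}e^{(1+\delta)H}.\tag{3.3}$$

If $n\varepsilon\le\tau$, take $v=0$. Then (3.3) follows from Lemma 3.3, because

$$n^{b-1}=\varepsilon^{1-b}(j^2/h)^{b-1}\le C\varepsilon^{1-b}e^{\delta H/2}.$$

If $n\varepsilon>\tau$, take $v=\lfloor(n+s)\varepsilon/2-b\rfloor$. For $n\ge s$, we have $n\varepsilon/4\le v\le n/2$. For $w\le v$, we have $\hat q_n(w)\le\varepsilon/2$ and $\hat q_n^\Pi(w)\ge\varepsilon$, so (2.1) gives $u(w+1)\ge\sqrt2\,u(w)$. Hence, by Lemma 2.1(i),

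$$\max_{w\le v}u(w)^2=u(v)^2\le\frac{C\mathcal E}{c_n(v)}\le C\mathcal En^{1+b}(n\varepsilon)^{-b}\le C\mathcal En^2\varepsilon^{1-b}.$$

This proves (3.3) in both cases.

Next,

$$\sum_{i=v}^n(i+1)^{-b}\le2^bn^{1-b}\int_{\varepsilon/\tau}^3t^{-b}dt\le Cn^{1-b}\rho(\varepsilon).$$

Therefore, by (3.3) and Lemma 2.1(iii),

$$\begin{aligned}1=\sum_wM_{n+1}(w)u(w)^2&\le2\max_{w\le v}u(w)^2+2\sum_{w>v}M_{n+1}(w)\{u(w)-u(v)\}^2\\&\le C\mathcal En^2\{\varepsilon^{1-b}e^{(1+\delta)H}+\rho(\varepsilon)\}.\end{aligned}$$

Since $\mathcal E\le D_n(\Pi)$ and $\Pi$ is arbitrary, Lemma 2.2(i) completes the proof. $\Box$

## 4 Phase Transitions for the Jeffreys and Uniform Priors

When $b\le1$, the two terms in the denominators of Theorem 3.2 exchange roles at a value of $\varepsilon$ much smaller than $1/n$. Beyond that value, the leading constant can be found.

**Theorem 4.1.** *Fix $a>0$, $0<b<1$ and $l$, and let $0<\varepsilon_n\to0$. Then*

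$$n^2G_{l,n}(\varepsilon_n)\to\begin{cases}2la(1-b)&\text{if }\liminf\varepsilon_nn\log n>j^2/(1-b),\\0&\text{if }\limsup\varepsilon_nn\log n<j^2/(1-b).\end{cases}$$

**Theorem 4.2.** *Fix $a>0$, $b=1$ and $l$, and let $\varepsilon_n=c/(n\log\log n)$ with $c>0$. Then*

$$n^2(\log n)\,G_{l,n}(\varepsilon_n)\to\begin{cases}2la&\text{if }c>j^2,\\0&\text{if }c<j^2,\end{cases}$$

*where $j=2.4048\ldots$ is the first positive zero of $J_0$.*

For the Jeffreys prior, $j=\pi/2$. The threshold is therefore $\pi^2/(2n\log n)$, and the gain in estimation beyond it is asymptotic to $1/(2n^2)$. Enlarging the excluded interval further, to any length that tends to zero, adds only $o(n^{-2})$. For the uniform prior, the threshold is about $5.783/(n\log\log n)$.

Both thresholds lie well inside the range $\varepsilon\le b/(n+s)$, in which truncation does not dominate by Theorem 3.2 of Hamura (2021). The critical cases themselves are not settled here.

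We need the following expansion. It is of the type used by Komaki (2006), and what matters here is that it is uniform up to the endpoints.

**Lemma 4.1.** *Let $U$ be a positive smooth function on $[0,1]$, and put*

$$\mathcal LU=q(1-q)U''+(b-sq)U'.$$

*If $\Pi_n\to\Pi_\infty$ weakly along a subsequence, then along that subsequence*

$$\liminf n^2D_n(\Pi_n)\ge-2\int\frac{\mathcal LU}U\,d\Pi_\infty.$$

**Proof of Theorem 4.1.** The second case follows from Corollary 3.1(iii) and monotonicity in $\varepsilon$. Consider the first case.

Fix $\eta\in(0,1)$ and apply Lemma 3.1 with $g(q)=(q^{1-b}-\eta^{1-b})_+$. The resulting prior is supported in $[\varepsilon_n,1]$ for large $n$. Use dominated convergence as $n\to\infty$, and then let $\eta\to0$. This gives

$$\limsup n^2G_{l,n}(\varepsilon_n)\le2l(1-b)^2\frac{B(1-b,a+1)}{B(2-b,a)}=2la(1-b),$$

where $B(\cdot,\cdot)$ is the beta function.

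For the reverse inequality, Lemma 2.2(i) and monotonicity allow us to assume that $l=1$ and $\varepsilon_n=c/(n\log n)$ with $c>j^2/(1-b)$. Let $\Pi_n$ minimize $D_n$ among priors on $[\varepsilon_n,1]$. Theorem 3.2 gives $\mathcal E\le Cn^{-2}$. By Lemma 3.3 with small $\delta$,

$$u(0)^2\le n^{b-1+(1+\delta/2)j^2/c+o(1)}\to0.$$

For $w\le(n+1)/2$, Lemma 2.1(i) and (iii) give

$$u(w)^2\le2u(0)^2+C\{(w+1)/n\}^{1-b},$$

and hence

$$M_{n+1}^{\Pi_n}(w)\le2u(0)^2M_{n+1}(w)+C/n.\tag{4.1}$$

Take a subsequence along which $n^2D_n(\Pi_n)$ tends to its lower limit and $\Pi_n\to\Pi_\infty$ weakly. The marginal law of $W_{n+1}/(n+1)$ under $\Pi_n$ also tends to $\Pi_\infty$. By (4.1), the restriction of $\Pi_\infty$ to $[0,1/2)$ is at most $C$ times Lebesgue measure.

Now let $U(q)=(q+\gamma)^{1-b}+\eta$ with $\gamma,\eta>0$. Direct calculation gives

$$-\frac{\mathcal LU}U=(1-b)\frac{aq^2+sq\gamma-b\gamma}{(q+\gamma)^{1+b}U}\ge\frac{a(1-b)q^2}{(q+\gamma)^{1+b}U}-\frac{\gamma}{\eta(q+\gamma)^{1+b}}.$$

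The integral of the last term against $\Pi_\infty$ is at most $C(\gamma^{1-b}+\gamma)/\eta$. Letting $\gamma\to0$ in Lemma 4.1 and using Fatou's lemma, we obtain

$$\liminf n^2G_{1,n}(\varepsilon_n)\ge2a(1-b)\int\frac{q^{1-b}}{q^{1-b}+\eta}\,\Pi_\infty(dq).$$

Since $\Pi_\infty(\{0\})=0$, the integral tends to one as $\eta\to0$. $\Box$

**Proof of Theorem 4.2.** Here $e^H=(\log n)^{j^2/c+o(1)}$ and $\rho(\varepsilon_n)\sim\log n$. The case $c<j^2$ therefore follows from Theorem 3.2.

Let $c>j^2$. In Lemma 3.1, take $g(q)=\{\log(q/\varepsilon_n)\}_+$. The numerator is at most $\{a+o(1)\}\log n$, and the denominator is asymptotic to $(\log n)^2$. This proves the upper bound.

For the lower bound, we may again take $l=1$. Let $\Pi_n$ minimize $D_n$. Then $n^2\mathcal E\le C/\log n$, and Lemma 3.3 with small $\delta$ gives $u(0)\to0$.

Put $v=\lfloor n/2\rfloor$. For $i<v$, we have $c_n(i)\asymp(i+1)/n^2$ and $\sum_{w\le i}M_{n+1}(w)\le C(i+1)/n$. Applying the first inequality of Lemma 2.1(iii) below $v$ and the second above $v$, we get

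$$\sum_wM_{n+1}(w)\{u(w)-u(v)\}^2\le Cn^2\mathcal E\to0.$$

Hence $u(v)\to1$. Also, $\max_{i<v}\{u(i+1)-u(i)\}^2\le Cn^2\mathcal E\to0$.

Fix $\eta\in(0,1)$ and put $\tilde u=\max\{u,\eta\}$. If $\tilde u(i+1)\ne\tilde u(i)$, then $\max\{u(i),u(i+1)\}\ge\eta$. So (2.2) gives, uniformly in $i<v$,

$$d_n(i)\ge\{2-o(1)\}c_n(i)\{\tilde u(i+1)-\tilde u(i)\}^2.$$

By the Cauchy–Schwarz inequality,

$$D_n(\Pi_n)\ge\frac{\{2-o(1)\}(1-\eta)^2}{\sum_{i<v}1/c_n(i)}.$$

We have $M_n(0)=a/(n+a)$ and $M_n(i+1)/M_n(i)=(n-i)/(n-i+a-1)$. Thus $c_n(i)\sim a(i+1)/n^2$ uniformly for $i\le n/\log n$. The remaining indices contribute $O(n^2\log\log n)$ to the sum, which is therefore asymptotic to $n^2(\log n)/a$. Letting $\eta\to0$ finishes the proof. $\Box$

## 5 The Case of a Two-Sided Restriction

Suppose now that $p\in[\underline p,\overline p]$ with $0<\underline p<\overline p<1$.

**Theorem 5.1.** *Let $N=n+l$.*

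*(i) If $N=2m-1$, then $\hat f^{\,0}$ is admissible if and only if $\underline p\le\xi_m(a,b)$ and $1-\overline p\le\xi_m(b,a)$.*

*(ii) If $a=b$ and $\underline p=1-\overline p$, then $\hat f^{\,0}$ is admissible if and only if $\underline p\le\xi_{\lfloor N/2\rfloor+1}(a,a)$.*

**Proof.** In (i), the conditions say that the Gauss rule is supported in the restricted interval, so they are sufficient by Lemma 2.2. Necessity follows from Theorem 3.1 and its reflection.

In (ii), symmetrize a prior that matches $N$ moments. It then matches all odd moments about $1/2$, and hence all moments up to order $2\lfloor N/2\rfloor+1$. The claim follows from the moment criterion just established for odd orders. $\Box$

For $n=l=1$, part (ii) says that a dominating estimator exists exactly when

$$\overline p<\frac12+\frac1{2\sqrt{2a+1}}.$$

The bound is about $0.789$ for the uniform prior and $0.854$ for the Jeffreys prior. Hamura (2021, Section 6) found numerically that truncation dominates up to about $0.725$ and $0.775$, respectively.

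## 6 Appendix

**Proof of Lemma 2.1.** Part (i) follows from

$$M_n(w)=\frac{\Gamma(w+b)}{w!}\,\frac{\Gamma(n-w+a)}{(n-w)!}\,\frac{n!}{\Gamma(n+s)B(a,b)},$$

the estimate $\Gamma(k+\alpha)/k!\asymp(k+1)^{\alpha-1}$, and the inequalities $1/(w+1)\le(n-w+1)/n\le2$.

For (ii), let $V$ equal $u(w+1)$ with probability $\hat q_n(w)$ and $u(w)$ otherwise. Put $\phi(y)=y\log y$. By (2.1), $EV^2=r_n(w)$ and

$$d_n(w)=M_n(w)\{E\phi(V^2)-\phi(EV^2)\}.$$

We bound the expression in braces in three ways.

- It is at least $\operatorname{Var}V$. By homogeneity, assume that $EV^2=1$. Jensen's inequality with weight $V^2$ then gives $E\phi(V^2)\ge-2\log EV\ge1-(EV)^2$.
- It is at most $\operatorname{Var}(V^2)/EV^2$, because $\log y\le y-1$.
- It is at least $\operatorname{Var}(V^2)/(2\max V^2)$, by Taylor's theorem and $\phi''(y)=1/y$.

These are the three inequalities in (ii).

The first inequality in (iii) is the Cauchy–Schwarz inequality. Multiply it by $M_{n+1}(w)$ and sum over $w>v$. By (i),

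$$\sum_{w>i}M_{n+1}(w)\le C\{(n-i+1)/n\}^a\le Cn^{1+b}(i+1)^{-b}c_n(i),$$

which gives the second inequality. $\Box$

**Proof of Lemma 2.2.** Let $\Delta(q,\hat f)=R_{l,n}(1-q,\hat f^{\,0})-R_{l,n}(1-q,\hat f)$. The function $\int\Delta\,d\Pi$ is continuous and concave on the convex set of strictly positive $\hat f$. It is continuous and affine on the weakly compact convex set $\mathcal P$. By the minimax theorem of Sion (1958),

$$G_{l,n}(K)=\min_{\Pi\in\mathcal P}\sup_{\hat f}\int\Delta(q,\hat f)\,\Pi(dq).$$

By Gibbs' inequality, the inner supremum is the KL divergence between the predictive densities under $\Pi$ and $\mu$, averaged over the marginal of the data under $\Pi$. By the chain rule and sufficiency, it equals

$$\sum_wM_{n+l}^\Pi(w)\log r_{n+l}(w)-\sum_wM_n^\Pi(w)\log r_n(w).$$

For $l=1$ this is $D_n(\Pi)$, and telescoping gives the formula in (i). The inequality in (i) follows by minimizing each term separately.

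Densities with $\inf_q\Delta\ge0$ have bounded risk at an interior point, so their entries are bounded away from zero. They form a compact set, and hence a maximizer $\hat f^*$ exists. If $\Pi^*$ attains the minimum, then

$$G_{l,n}(K)\le\int\Delta(q,\hat f^*)\,d\Pi^*\le\sup_{\hat f}\int\Delta(q,\hat f)\,d\Pi^*=G_{l,n}(K).$$

Thus $\hat f^*$ is Bayes for $\Pi^*$.

For (ii), admissibility clearly implies $G_{l,n}(K)=0$. In that case $D_{n+l-1}(\Pi^*)=0$, so $r_{n+l}$ is constant by Lemma 2.1(ii), and the constant is one. The functions $f(w|n+l,q)$ span the polynomials of degree at most $n+l$, so the moments agree. Finally, if the moments of $\Pi\in\mathcal P$ agree with those of $\mu$ up to this order, then $\hat f^{\,0}$ is the unique Bayes solution for $\Pi$ and is admissible. $\Box$

**Proof of Lemma 3.1.** Write $\hat q=\hat q_n(w)$ and $\hat q^\Pi=\hat q_n^\Pi(w)$. Integrating the derivative of $q^{w+b}(1-q)^{n-w+a}g(q)^2$ over $[0,1]$ gives

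$$(n+s)(\hat q^\Pi-\hat q)=2E^\Pi[q(1-q)g'/g\mid w]\ge0.$$

By the Cauchy–Schwarz inequality, the square of the right-hand side is at most

$$4(1-\hat q^\Pi)E^\Pi[q^2(1-q)(g'/g)^2\mid w].$$

Also,

$$L(\hat q,\hat q^\Pi)=\int_{\hat q}^{\hat q^\Pi}\frac{\hat q^\Pi-t}{t(1-t)}dt\le\frac{(\hat q^\Pi-\hat q)^2}{2\hat q(1-\hat q^\Pi)}.$$

Combining these and summing against $M_n^\Pi(w)$ proves the first assertion.

The bound on $\kappa_n$ follows from $E_q[1/(W_n+1)]\le1/\{(n+1)q\}$. For fixed $q>0$, we have $\hat q_n\to q$ in probability and $1/\hat q_n\le Cn$, while the event $\hat q_n<q/2$ has exponentially small probability. Hence $\kappa_n(q)\to1$. $\Box$

**Proof of Lemma 3.2.** We replace $\mu$ on an interval $[0,\lambda]$ by its Gauss rule. Let $\eta\in(0,1/2)$ be chosen below, and put

$$(\lambda,t)=\begin{cases}(h^2/n,\ h^{-1/2})&\text{if }h\le n^{1/4}\quad\text{(Case A)},\\(1,\ \operatorname{artanh}x)&\text{if }h>n^{1/4}\quad\text{(Case B)},\end{cases}\qquad m=\Big\lfloor(1-\eta)\frac j2\sqrt{\frac\lambda\varepsilon}\Big\rfloor.$$

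The quantity $j\sqrt{\lambda/\varepsilon}$ equals $h^{3/2}$ in Case A and $nx\ge h$ in Case B. So $m$ is large when $h_0$ is large. In both cases, $n\lambda\le h^4$ and $h^{-2}\le t\le C$. The last bound uses $x\le(1+\delta)^{-1/2}$.

*Step 1: the prior.* Let $\nu$ be the $m$-point Gauss rule of $\mu|_{[0,\lambda]}$. In Case B, its smallest node is $\xi_m(b,a)$. In Case A, we have $\lambda\le h^{-2}$, and the variational formula in (P1) shows that the smallest node is at least $\lambda(1-\lambda)^{|a-1|}\xi_m(b,1)$. By (P2), for large $h_0$ it is in either case at least

$$(1-\eta)\lambda j^2/(4m^2)\ge\varepsilon.$$

Thus $\Pi=\nu+\mu|_{(\lambda,1]}$ is a prior on $[\varepsilon,1]$. The signed measure $\Pi-\mu$ is supported in $[0,\lambda]$, has total variation at most $C\lambda^b$, and annihilates polynomials of degree less than $2m$.

*Step 2: the marginals.* Let $n\le N\le n+l$ and $A=\lceil s\rceil+2$. For complex $z$, put $S=|z|+|1-z|\ge1$. Then $|f(w|N,z)|=S^Nf(w|N,|z|/S)$. For $y\in[0,1]$, we have

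$$(w+1)^Af(w|N,y)\le E_y(W_N+1)^A\le C(1+Ny)^A.$$

In the region of (P4), $|z|\le C\lambda$ and $S\le1+\lambda(\cosh t-1)$. So there

$$|f(w|N,z)|\le C(w+1)^{-A}(1+n\lambda)^A\{1+\lambda(\cosh t-1)\}^n.$$

Approximate $f(w|N,\cdot)$ by (P4) with $k=2m$, integrate against $\Pi-\mu$, and divide by $M_N(w)\ge C^{-1}n^{-b}(w+1)^{-a-1}$. This gives

$$(w+1)^{b+1}|r_N(w)-1|\le C(1+n\lambda)^{A+b}t^{-1}e^F\le Ch^Ce^F,\tag{6.1}$$

where

$$F=-2mt+n\log\{1+\lambda(\cosh t-1)\}.$$

*Step 3: the exponent.* In Case A, we have $2mt\ge(1-\eta)h-2$, $n\lambda(\cosh t-1)\le h/2+1$ and $H\le h+1$. Hence

$$F\le-H/2+\eta H+4.$$

In Case B, (3.1) gives

$$F\le-H/2+\eta nxt+2t.$$

Here $nxt\le C_1H$ for some $C_1\ge1$ depending only on $\delta$. Take $\eta=\delta/(8C_1)$. For large $h_0$, the right-hand side of (6.1) is then at most

$$\Theta=e^{-(1/2-\delta/4)H}\le1/2.$$

In particular, $r_N\ge1/2$. For $n\le N<n+l$, Lemma 2.1(i) and (ii) now give

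$$D_N(\Pi)\le Cn^{-1-b}\Theta^2\sum_{w\ge0}(w+1)^{b-2(b+1)}\le Cn^{-1-b}e^{-(1-\delta/2)H}.$$

This proves the lemma. $\Box$

**Proof of Lemma 3.3.** We construct a statistic whose mean is nonpositive on $[\varepsilon,1]$ but positive under $\mu$. Choose $\eta\in(0,1)$ so small that $(1+3\eta)^2<1+\delta$ and

$$\Psi((1+3\eta)y)\le(1+\delta/4)\Psi(y)\quad\text{for }0\le y\le(1+\delta)^{-1/2}.\tag{6.2}$$

This is possible because $\Psi(y)\ge y^2$ and $\Psi'(y)=2\operatorname{artanh}y$. Note that $\varepsilon\le\tau/n_0$ is as small as we wish.

*Step 1: a separating polynomial.* Put $m=\lceil(1+\eta)j/(2\sqrt\varepsilon)\rceil$. By (P2), $\xi_m(b,a)\le\varepsilon/(1+\eta)$. By (P1), there is $P$ of degree less than $m$ such that

$$\int P^2d\mu=1,\qquad\int(\varepsilon-q)P^2d\mu\ge\eta\varepsilon/2.$$

Since $1/(1+m\sqrt q)\le\sqrt{1-q}+1/m\le2$, (P3) gives

$$P(q)^2\le Cm^{2b}(1+m\sqrt q)^{1+2a}\le C\varepsilon^{-b}(1+q/\varepsilon)^{a+1}.$$

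Let $A=\lceil s\rceil+4$ and $B=A+\lceil a\rceil+2$. Fix $\gamma>0$ with $B\gamma^2\le\eta/4$ and $B\gamma\le\eta j$, and put $k_0=\lfloor\gamma/\sqrt\varepsilon\rfloor$. The Fejér kernel

$$V(\sin^2\theta)=\Big(\frac{\sin k_0\theta}{k_0\sin\theta}\Big)^2$$

defines a polynomial $V(q)$ of degree $k_0-1$. It satisfies $V(0)=1$ and $0\le V(q)\le\min\{1,1/(k_0^2q)\}$ on $[0,1]$. Markov's inequality for the derivative, applied to $V-1/2$, gives $1-V(q)\le k_0^2q$.

Define

$$Q(q)=\varepsilon^{b-1}(\varepsilon-q)P(q)^2V(q)^B.$$

Then $Q\le0$ on $[\varepsilon,1]$, and

$$|Q(q)|\le C(1+q/\varepsilon)^{-A}\quad\text{on }[0,1].\tag{6.3}$$

The factor $V^B$ can lower the integrand only on $[0,\varepsilon]$, where $1-V^B\le B\gamma^2\le\eta/4$. Therefore

$$\int Q\,d\mu\ge\eta\varepsilon^b/4.\tag{6.4}$$

The degree $k$ of $Q$ is at most $(1+2\eta)j/\sqrt\varepsilon$. So, for small $\varepsilon$,

$$k+A\le(1+3\eta)nx<n.\tag{6.5}$$

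*Step 2: its unbiased estimator.* Let $N=n+1$ and write $Q(q)=\sum_{w=0}^NT(w)f(w|N,q)$. Equivalently,

$$(1+\zeta)^NQ\Big(\frac\zeta{1+\zeta}\Big)=\sum_{w=0}^NT(w)\binom Nw\zeta^w.$$

Fix $1\le w\le n$ and consider the circle $|\zeta|=w/(N-w)$. For $\zeta\ne-1$ on this circle, put $z=\zeta/(1+\zeta)$ and define $t\ge0$ by

$$\cosh t=|z|+|1-z|=\frac{1+|\zeta|}{|1+\zeta|}.$$

Then $|z|\ge w/N$. By (6.3), the polynomial $q^AQ(q)$ is bounded by $C\varepsilon^A$ on $[0,1]$. Since $n\varepsilon\le\tau$, (P4) gives

$$|Q(z)|\le C(\varepsilon/|z|)^Ae^{(k+A)t}\le C(w+1)^{-A}e^{(k+A)t}.$$

Cauchy's coefficient estimate, followed by (3.1), (6.5) and (6.2), yields

$$|T(w)|\,f(w|N,w/N)\le C(w+1)^{-A}\sup_{t\ge0}\frac{e^{(k+A)t}}{\cosh^nt}\le C(w+1)^{-A}e^{(1/2+\delta/8)H}.$$

By Stirling's formula, $f(w|N,w/N)\ge C^{-1}(w+1)^{-1/2}$. Hence

$$|T(w)|\le C(w+1)^{-s-3}e^{(1/2+\delta/8)H}.\tag{6.6}$$

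This also holds for $w=0$ and $w=N$, by (6.3), because $T(0)=Q(0)$ and $T(N)=Q(1)$.

*Step 3: comparison of marginals.* Let $\Pi$ be a prior on $[\varepsilon,1]$, and put $\sigma^2=\mathcal En^{1+b}$. Lemma 2.1(i) and (iii) give $|u(w)-u(0)|\le C\sigma(w+1)^{(a+1)/2}$. Thus

$$|u(w)^2-u(0)^2|\le C\{u(0)\sigma+\sigma^2\}(w+1)^{a+1}.\tag{6.7}$$

Since $Q\le0$ on the support of $\Pi$,

$$0\ge\int Q\,d\Pi=u(0)^2\int Q\,d\mu+\sum_wM_N(w)\{u(w)^2-u(0)^2\}T(w).$$

Insert (6.4), (6.6), (6.7) and $M_N(w)\le Cn^{-b}(w+1)^b$. The resulting series is $\sum(w+1)^{-2}$, so

$$u(0)^2\le C(n\varepsilon)^{-b}e^{(1/2+\delta/8)H}\{u(0)\sigma+\sigma^2\}.$$

Finally, $(n\varepsilon)^{-b}=(h/j^2)^b\le Ce^{\delta H/8}$. Considering the cases $u(0)\le\sigma$ and $u(0)>\sigma$ separately, we obtain $u(0)\le C\sigma e^{(1/2+\delta/4)H}$, as required. $\Box$

**Proof of Lemma 4.1.** Put $\psi=2U'/U$ and $\hat q=\hat q_n(W_n)$. For large $n$, the estimator

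$$\tilde q=\hat q+\hat q(1-\hat q)\psi(\hat q)/n$$

takes values in $(0,1)$. Its risk reduction $\Delta_n(q)=E_q[L(\hat q,q)-L(\tilde q,q)]$ satisfies, uniformly in $q\in[0,1]$,

$$\begin{aligned}\Delta_n(q)&=E_q\Big[q\log\Big\{1+\frac{(1-\hat q)\psi(\hat q)}n\Big\}+(1-q)\log\Big\{1-\frac{\hat q\psi(\hat q)}n\Big\}\Big]\\&=\frac1nE_q[(q-\hat q)\psi(\hat q)]-\frac{q(1-q)\psi(q)^2}{2n^2}+o(n^{-2}).\end{aligned}$$

Also uniformly in $q$,

$$E_q(\hat q-q)=\frac{b-sq}{n+s},\qquad E_q(\hat q-q)^2=\frac{q(1-q)}n+O(n^{-2}),\qquad E_q|\hat q-q|^3=O(n^{-3/2}).$$

Expanding $\psi$ at $q$, we find that

$$n^2\Delta_n\to-(b-sq)\psi-q(1-q)(\psi'+\psi^2/2)=-2\mathcal LU/U$$

uniformly on $[0,1]$. The proof of Lemma 2.2 shows that $D_n(\Pi_n)\ge\int\Delta_n\,d\Pi_n$, and the result follows. $\Box$
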